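# The dimension of the set of strict minimizers of higher order under strong convexity and strong quasiconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how large the set of strict minimizers of order $m$ can be in a non-smooth semi-infinite problem with $p$ locally Lipschitz objectives and $n$ variables, where $m\ge2$ and $2\le p\le n$. Put
$$D(\gamma)=\min\{(p-1)/\gamma,\ n-\gamma(n-p+1)\}.$$
If the feasible set is convex and the objectives are strongly convex of order $m$, the largest possible Hausdorff or packing dimension is $D(2/m)$. If the objectives are only strongly quasiconvex of order $m$, it is $D(1/m)$. For convex problems without strong convexity, we prove the bound $(p-1)m/2$ for all strict minimizers of order $m$, and the sharp bound $D(2/m)$ for the properly efficient ones.

**MSC:** Primary 90C29; 90C34; secondary 28A78; 49J52

**Keywords:** multi-objective optimization; semi-infinite optimization; strict minimizer of higher order; strong quasiconvexity; Hausdorff dimension

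## 1 Introduction

Strict minimizers of higher order were studied for scalar problems by Auslender [1] and Ward [2], and for vector problems by Jiménez [3]. Bhatia [4] obtained sufficient conditions for them from the strong convexity of order $m$ used in [5]. Yu [6] treated non-smooth problems with infinitely many constraints. He showed that a Karush-Kuhn-Tucker point is a strict minimizer of order $m$ if the objectives are strongly convex and the active constraints are strongly quasiconvex of that order. These conditions concern one point at a time. They leave open how large the set of such points can be, and whether its size depends on $m$.

With $p$ objectives one expects a solution set of dimension $p-1$. For typical smooth objectives, the local Pareto set is stratified [7, 8]. For unconstrained smooth problems that are strongly convex of order two, it is a smooth image of a $(p-1)$-simplex [9]. Without smoothness it is still a continuous image [10].

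Irregular behavior is also known. Bolte and Pauwels [11] constructed a Tikhonov path of infinite length, and such a path consists of Pareto points of two convex functions. For the related shadow boundaries of convex bodies, infinite length was studied in [12] and Hölder regularity in [13]. The usual stability estimate for weighted sums gives the dimension bound $(p-1)(m-1)$ under strong convexity of order $m$. We know of no earlier sharp bound for $m>2$, or for strongly quasiconvex objectives.

In this paper we prove the following bounds, with $D$ as in the abstract. In the table the feasible set is convex, $m\ge 2$ and $2\le p\le n$.

| Objectives | Strict minimizers of order $m$ | Bound | Attained |
|---|---|---|---|
| strongly quasiconvex of order $m$ | all | $D(1/m)$ | for all $n,p,m$ |
| strongly convex of order $m$ | all | $D(2/m)$ | for all $n,p,m$ |
| convex | properly efficient | $D(2/m)$ | for all $n,p,m$ |
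| convex | all | $(p-1)m/2$ | if $m=2$ or $n\ge(p-1)(1+m/2)$ |

Thus the expected bound $p-1$ holds for every convex problem at order two and fails at every higher order. For strongly quasiconvex objectives it fails already at order two. Two functions on the plane that are strongly quasiconvex in the sense of Polyak [14] can have a Pareto arc of dimension $3/2$.

Section 2 contains the definitions and two elementary lemmas. In Section 3 we prove the first two bounds from pointwise hypotheses, which include those of [6, Theorem 4.1]. Section 4 treats general convex problems, and Section 5 constructs the extremal examples.

## 2 Notations and preliminaries

Let $X\subset\mathbb R^n$ be open and convex, and consider

$$\text{(P)}\qquad \text{Minimize } f(x)=(f_1(x),\dots,f_p(x))\quad\text{subject to } g_t(x)\le0\ (t\in T),\ x\in X.$$

The index set $T$ is arbitrary and all functions are locally Lipschitz on $X$. The feasible set is denoted by $\Omega$. We fix integers $m\ge2$ and $2\le p\le n$, and put $k=p-1$.

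We write $\varphi^0$ and $\partial\varphi$ for Clarke's directional derivative and generalized gradient [15], and $\pi_V$ for the orthogonal projection onto a subspace $V$. The letter $C$ denotes a positive constant that may change from line to line.

**Definition 2.1** (see [3, 6]) A point $\bar x\in\Omega$ is a *strict local minimizer of order $m$* if there are $c>0$ and a neighborhood $U$ of $\bar x$ such that
$$\max_i\big(f_i(x)-f_i(\bar x)\big)\ge c\|x-\bar x\|^m\quad\text{for all }x\in\Omega\cap U.$$
The set of these points is denoted by $S_m$. We omit the word 'local' when $U=\mathbb R^n$.

The semi-strict minimizers of [6] coincide with the strict ones, as one sees by halving $c$.

**Definition 2.2** (see [4–6]) A locally Lipschitz function $\varphi$ is *strongly convex of order $m$ at $\bar x$* if there are $c>0$ and a neighborhood $U$ of $\bar x$ such that, for all $x\in U$ and $\xi\in\partial\varphi(\bar x)$,
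$$\varphi(x)-\varphi(\bar x)\ge\langle\xi,x-\bar x\rangle+c\|x-\bar x\|^m .$$
It is *strongly quasiconvex of order $m$ at $\bar x$* if, instead,
$$\varphi(x)\le\varphi(\bar x)\ \Rightarrow\ \langle\xi,x-\bar x\rangle+c\|x-\bar x\|^m\le0 .$$
Either property holds *on $\mathbb R^n$* if it holds at every point with $U=\mathbb R^n$ and a single $c$.

Our upper bounds need only the local properties, while the extremal problems have the global ones.

**Definition 2.3** A point $\bar x\in\Omega$ is *stationary* if there are $\alpha_i\ge0$ with $\sum_i\alpha_i=1$ and $\xi_i\in\partial f_i(\bar x)$ such that
$$\sum_i\alpha_i\langle\xi_i,x-\bar x\rangle\ge0\quad\text{for all }x\in\Omega. \tag{2.1}$$
We denote by $S_m^c$ (respectively $S_m^q$) the set of stationary points at which all $f_i$ are strongly convex (respectively strongly quasiconvex) of order $m$. Clearly $S_m^c\subset S_m^q$.

**Remark 2.1** The points that satisfy the hypotheses of [6, Theorem 4.1] belong to $S_m^c$. Indeed, the constraint subgradients $\zeta_t$ used there satisfy $\langle\zeta_t,x-\bar x\rangle\le0$ on $\Omega$.

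If $\Omega$ is convex, every locally weakly efficient point is stationary, and hence so is every point of $S_m$. This is Clarke's necessary condition for $\max_i(f_i-f_i(\bar x))$ on $\Omega$ (see [15, Sections 2.3 and 2.4]).

We write $\dim_H$ and $\dim_P$ for Hausdorff and packing dimension, and use the following facts from [16]:

- $\dim_H\le\dim_P$, and both are stable under countable unions.
- For bounded sets, $\dim_P$ is at most the upper box dimension.
- Locally Lipschitz maps do not increase $\dim_H$.
- $\dim_H(A\times B)\ge\dim_HA+\dim_HB$ for compact sets $A$ and $B$.
- A set carrying a nonzero measure $\mu$ with $\iint\|x-x'\|^{-a}\,d\mu\,d\mu<\infty$ has $\dim_H\ge a$.

For $0\le j\le n$ and $0<\gamma\le1$ put
$$D_j(\gamma)=\min\{j/\gamma,\ n-\gamma(n-j)\}.$$
This is nondecreasing in $j$ and continuous in $\gamma$, and $D=D_k$.

**Lemma 2.1** *Let $A\subset\mathbb R^n$ be bounded. Let $w:A\to\mathbb R^j$ be a bounded map such that $\|x'-x\|\le C\|w(x')-w(x)\|^\gamma$ for all $x,x'\in A$.*

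(a) *Then $\dim_PA\le j/\gamma$.*

(b) *Suppose also that each $x\in A$ has a $j$-dimensional subspace $V_x$ with $\|\pi_{V_x}(x'-x)\|\le C\|w(x')-w(x)\|$ for all $x'\in A$. Then $\dim_PA\le D_j(\gamma)$.*

*Proof* For small $\tau>0$, divide $w(A)$ into $O(\tau^{-j})$ sets of diameter at most $\tau$. Their preimages have diameter $O(\tau^\gamma)$, which gives (a).

In case (b), each preimage lies in a box with $j$ sides of length $O(\tau)$ and $n-j$ sides of length $O(\tau^\gamma)$. Hence $A$ is covered by $O(\tau^{-j-(1-\gamma)(n-j)})$ balls of radius $\tau$. Since $j+(1-\gamma)(n-j)=n-\gamma(n-j)$, this and (a) give (b). □

**Lemma 2.2** *Let $\xi_i\in\mathbb R^n$ and $\alpha_i>0$ for $i$ in a finite set $I$, and let $V$ be a subspace of $\operatorname{span}\{\xi_i\}$. There is $C$ such that $\|\pi_Vh\|\le C\varepsilon$ whenever $\varepsilon\ge0$, $\langle\xi_i,h\rangle\le\varepsilon$ for all $i$, and $\sum_i\alpha_i\langle\xi_i,h\rangle\ge0$.*

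*Proof* The hypotheses give $\alpha_i\langle\xi_i,h\rangle\ge-\varepsilon\sum_l\alpha_l$, so $|\langle\xi_i,h\rangle|\le C\varepsilon$ for all $i$. The function $\max_i|\langle\xi_i,\cdot\rangle|$ is a norm on $\operatorname{span}\{\xi_i\}$. □

## 3 Upper bounds under generalized strong convexity

In this section $\Omega$ need not be convex. The factor two between the two exponents below comes from Minty's parametrization [17] of the monotone relation between weights and objective values.

**Theorem 3.1** (Upper bounds I) *For problem* (P),
$$\dim_PS_m^q\le D(1/m),\qquad \dim_PS_m^c\le D(2/m).$$
*Moreover, $S_m^c\subset S_m$, and $S_m^q\setminus S_m$ is at most countable.*

*Proof* For each $\bar x\in S_m^q$, choose $\alpha=\alpha(\bar x)$ and $\xi_i$ in (2.1) so that $I=\{i:\alpha_i>0\}$ has the fewest elements. Put $j=|I|-1$.

The vectors $\xi_i$, $i\in I$, are affinely independent. Otherwise, adding a multiple of an affine dependence to $\alpha$ would reduce its support without changing $\sum_i\alpha_i\xi_i$. Their span therefore contains a $j$-dimensional subspace $V_{\bar x}$.

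Suppose that $0\in\partial f_i(\bar x)$ for some $i$. By strong quasiconvexity, $\bar x$ is then the unique minimizer of $f_i$ in some ball with rational center and radius. There are at most countably many such points, and we discard them.

At a remaining point there are directions $d_i$ with $f_i^0(\bar x,d_i)<-1$. Thus $f_i(x+\lambda d_i)\le f_i(x)-\lambda$ for $x$ near $\bar x$ and small $\lambda\ge0$. For $x$ near $\bar x$ put
$$\varepsilon=\max\Big\{0,\ \max_{i\in I}\big(f_i(x)-f_i(\bar x)\big)\Big\}.$$
Then $f_i(x+\varepsilon d_i)\le f_i(\bar x)$ for $i\in I$, so the implication in Definition 2.2 applies to the point $x+\varepsilon d_i$. Since $h\mapsto\langle\xi_i,h\rangle+c\|h\|^m$ is Lipschitz on bounded sets, we get
$$\langle\xi_i,x-\bar x\rangle+c\|x-\bar x\|^m\le C\varepsilon,\qquad i\in I.$$

Let $x\in\Omega$. Summing with the weights $\alpha_i$ and using (2.1) gives $c\|x-\bar x\|^m\le C\varepsilon$. In particular, $\varepsilon>0$ unless $x=\bar x$. Lemma 2.2 gives $\|\pi_{V_{\bar x}}(x-\bar x)\|\le C\varepsilon$. Hence there is a positive integer $N$ such that
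$$\|x-\bar x\|^m+\|\pi_{V_{\bar x}}(x-\bar x)\|\le N\max_{i\in I}\big(f_i(x)-f_i(\bar x)\big) \tag{3.1}$$
for all $x\in\Omega$ with $\|x-\bar x\|\le1/N$. In particular, $\bar x\in S_m$.

Write $f_I=(f_i)_{i\in I}$. At every point of $S_m^c$, strong convexity and (2.1) give, for large enough $N$ and the same range of $x$,
$$\|x-\bar x\|^m\le N\langle\alpha,f_I(x)-f_I(\bar x)\rangle . \tag{3.2}$$
Thus $S_m^c\subset S_m$.

By countable stability, it suffices to consider a set $A$ of remaining points on which $I$ and $N$ are constant. We may also assume that $A$ has diameter at most $1/N$ and lies in a compact subset of $X$. Let $\Pi$ be the orthogonal projection of $\mathbb R^I$ onto the $j$-dimensional space of vectors with coordinate sum zero.

For $x,x'\in A$ put $y=f_I(x')-f_I(x)$. Applying (3.1) at both points gives $\min_iy_i\le0\le\max_iy_i$. Therefore
$$\max_iy_i\le\max_iy_i-\min_iy_i\le2\|\Pi y\|. \tag{3.3}$$
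By (3.1) and (3.3), Lemma 2.1(b) applies to $w=\Pi f_I$ with $\gamma=1/m$. This proves the first bound.

Now let $A\subset S_m^c$, and write $\alpha=\alpha(x)$ and $\alpha'=\alpha(x')$. Adding (3.2) at the two points gives $2\|x'-x\|^m\le N\langle\alpha-\alpha',y\rangle$. Take $w(x)=\Pi(f_I(x)-\alpha(x))$. Since $\Pi(\alpha-\alpha')=\alpha-\alpha'$,
$$\|w(x')-w(x)\|^2=\|\Pi y+\alpha-\alpha'\|^2\ge\|\Pi y\|^2+\frac4N\|x'-x\|^m .$$
Together with (3.1) and (3.3), this verifies the hypotheses of Lemma 2.1(b) with $\gamma=2/m$. □

## 4 Upper bounds for convex problems

A strict minimizer of a convex problem need not be a strict minimizer of any weighted sum, as $f(x)=(x,-x)$ on $\mathbb R$ shows. So (3.2) is no longer available.

Instead, we tilt the scalarization of Pascoletti and Serafini [18] at every dyadic scale. This expresses the minimizer as a series of small differences of convex functions. Each difference is controlled by a monotone map, namely a subgradient of a regularized maximum of the two functions. Regularized maxima are a standard device in pluripotential theory [19].

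**Proposition 4.1** *Let $K\subset\mathbb R^n$ be compact and convex, let $F_0,\dots,F_j$ be continuous convex functions on $K$, and let $c>0$. Let $A$ be the set of $\bar x\in K$ such that*
$$\max_i\big(F_i(x)-F_i(\bar x)\big)\ge c\|x-\bar x\|^m\quad\text{for all }x\in K.$$
*There is a bounded map $w:A\to\mathbb R^j$ such that, for every $0<\gamma<2/m$ and all $x,x'\in A$,*
$$\|x'-x\|\le C_\gamma\|w(x')-w(x)\|^\gamma,\qquad \max_i|F_i(x')-F_i(x)|\le2\|w(x')-w(x)\|.$$

*Proof* If $j=0$, then $A$ has at most one point. Let $j\ge1$.

*Step 1. Recovering the minimizer from value functions.* For $\eta\in\mathbb R^n$ and $u\in\mathbb R^j$ define, with $u_0=0$,
$$v_\eta(u)=\min_{x\in K}\Big\{\max_{0\le i\le j}\big(F_i(x)-u_i\big)+\langle\eta,x\rangle\Big\}.$$
The expression in braces is jointly convex in $(x,u)$ and $1$-Lipschitz in $u$. Hence $v_\eta$ is convex and $1$-Lipschitz.

Put $u(x)=(F_i(x)-F_0(x))_{i=1}^j$. For $\bar x\in A$ we have
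$$\max_i\big(F_i(x)-u_i(\bar x)\big)=F_0(\bar x)+\max_i\big(F_i(x)-F_i(\bar x)\big).$$
It follows that $v_0(u(\bar x))=F_0(\bar x)$ and
$$\inf_{r\ge0}\big(cr^m-\|\eta\|r\big)\le v_\eta(u(\bar x))-v_0(u(\bar x))-\langle\eta,\bar x\rangle\le0 .$$

Fix a coordinate vector $e$. For $l\ge0$ put
$$\rho_l=2^{-l},\qquad a_l=c\rho_l^{m-1},\qquad q_l=(v_{a_le}-v_0)/a_l .$$
Since $cr^m-a_lr\ge-a_l\rho_l$ for all $r\ge0$, we obtain
$$-\rho_l\le q_l(u(x))-\langle e,x\rangle\le0\qquad\text{for all }x\in A. \tag{4.1}$$

*Step 2. One monotone map for each scale.* For $l\ge1$ let $Y_l=q_l-q_{l-1}$. By (4.1), $|Y_l|\le2\rho_l$ on $u(A)$. Also $a_lY_l=P_l-Q_l$, where
$$P_l=v_{a_le}+2^{1-m}v_0,\qquad Q_l=v_0+2^{1-m}v_{a_{l-1}e}$$
are convex and $2$-Lipschitz.

For $u\in u(A)$ put $\sigma=\frac12+Y_l(u)/(4\rho_l)$, which lies in $[0,1]$. With $\sigma$ held fixed, choose a subgradient $s=s_{e,l}(u)$ at $u$ of the convex function
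$$\sigma P_l+(1-\sigma)Q_l=Q_l+\sigma a_lY_l .$$
Then $\|s\|\le2$. If $\sigma'$ and $s'$ correspond to another point $u'\in u(A)$, then
$$\langle s,u'-u\rangle\le Q_l(u')-Q_l(u)+\sigma a_l\big(Y_l(u')-Y_l(u)\big),$$
$$\langle s',u-u'\rangle\le Q_l(u)-Q_l(u')+\sigma'a_l\big(Y_l(u)-Y_l(u')\big).$$
Adding these inequalities gives
$$\langle s'-s,u'-u\rangle\ge\frac c4\,\rho_l^{m-2}\big(Y_l(u')-Y_l(u)\big)^2 . \tag{4.2}$$

*Step 3. Summing the scales.* Define the bounded map
$$w(x)=u(x)+\sum_e\sum_{l\ge1}l^{-2}s_{e,l}(u(x)),$$
where $e$ runs over the $n$ coordinate vectors. Let $x,x'\in A$, and put $u=u(x)$, $u'=u(x')$ and $\delta=\|w(x')-w(x)\|$.

By (4.2), $\langle w(x')-w(x),u'-u\rangle$ is the sum of $\|u'-u\|^2$ and nonnegative terms. Hence $\|u'-u\|\le\delta$, and each of those terms is at most $\delta^2$. On $A$ we have $F_i(x)=v_0(u(x))+u_i(x)$, so the second assertion follows.

Using (4.2) again,
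$$|Y_l(u')-Y_l(u)|\le2c^{-1/2}\,l\,\rho_l^{1-m/2}\delta .$$
The function $q_0$ is $(2/c)$-Lipschitz and $q_L=q_0+\sum_{l=1}^LY_l$. Since $m\ge2$, (4.1) yields
$$|\langle e,x'-x\rangle|\le\rho_L+CL^2\rho_L^{1-m/2}\delta\qquad\text{for all }L\ge1 .$$

If $\delta=0$, letting $L\to\infty$ gives $x'=x$. If $0<\delta<1$, the least $L$ with $\rho_L\le\delta^{2/m}$ gives
$$\|x'-x\|\le C\delta^{2/m}(1+|\log\delta|)^2\le C_\gamma\delta^\gamma .$$
For $\delta\ge1$ the first assertion follows from the boundedness of $K$. □

Let $S_m^+$ be the set of points of $S_m$ that minimize $\langle\beta,f\rangle$ on $\Omega$ for some $\beta$ with positive coordinates. For convex problems these are the properly efficient points of $S_m$ [20]. When all $f_i$ and $g_t$ are convex, $S_m^+$ contains every point of $S_m$ that satisfies the multiplier rule of [6, Theorem 3.1].

**Theorem 4.1** (Upper bounds II) *Suppose that $\Omega$ and $f_1,\dots,f_p$ are convex. Then*
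$$\dim_PS_m\le\frac{(p-1)m}2,\qquad\dim_PS_m^+\le D(2/m).$$

*Proof* Let $\bar x\in S_m$. There is a closed ball $B\subset X$ containing $\bar x$, with rational center and radius, such that the inequality of Definition 2.1 holds on $K=\Omega\cap B$ with a rational $c>0$. The set $K$ is compact and convex. Proposition 4.1, Lemma 2.1(a) and countable stability give the first bound.

Now let $\bar x\in S_m^+$. For $x\in K$ write $y=f(x)-f(\bar x)$. Consider the nonempty convex cone
$$\Lambda=\{\beta\in(0,\infty)^p:\langle\beta,y\rangle\ge0\text{ for all }x\in K\}.$$
Let $H$ be its linear span and put $j=p-\dim H$, so that $0\le j\le k$. We shall replace $f$ by $j+1$ objectives from a countable list.

Take $\beta$ in the relative interior of $\Lambda$. Choose positive vectors $M_0,\dots,M_j$ with average $\beta$ whose classes in $\mathbb R^p/H$ are affinely independent. These classes are the vertices of a simplex with barycenter $0$. Barycentric coordinates depend continuously on the vertices. After a small perturbation we may therefore assume that:

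- the $M_l$ are positive and rational;
- the $M_l$ and $H$ together span $\mathbb R^p$;
- some convex combination $\alpha=\sum_l\mu_lM_l$, with all $\mu_l>0$, lies in the relative interior of $\Lambda$.

The functions $F_l=\langle M_l,f\rangle$ are convex. For $x\in K$ put $\varepsilon=\max_l\langle M_l,y\rangle$. Then $0\le\langle\alpha,y\rangle\le\varepsilon$, and hence $|\langle M_l,y\rangle|\le\varepsilon/\mu_l$.

For $b\in H$ and small $\lambda>0$, both vectors $\alpha\pm\lambda b$ lie in $\Lambda$. Thus $|\langle b,y\rangle|\le\varepsilon/\lambda$. Applying this to a basis of $H$, we conclude that
$$\|y\|\le C\varepsilon\qquad\text{for all }x\in K. \tag{4.3}$$

Since $\bar x$ minimizes $\langle\alpha,f\rangle$ on $K$, there are $\xi_i\in\partial f_i(\bar x)$ with $\sum_i\alpha_i\langle\xi_i,x-\bar x\rangle\ge0$ on $K$. If $\sum_ib_i\xi_i=0$, the subgradient inequalities show that $\alpha+\lambda b\in\Lambda$ for small $\lambda$, so $b\in H$. The span of the $\xi_i$ therefore contains a $j$-dimensional subspace $V_{\bar x}$.

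We have $\langle\xi_i,x-\bar x\rangle\le y_i\le C\varepsilon$. By Lemma 2.2, (4.3) and the choice of $K$, there is a positive integer $N$ with
$$\|x-\bar x\|^m+\|\pi_{V_{\bar x}}(x-\bar x)\|\le N\max_l\big(F_l(x)-F_l(\bar x)\big)\qquad\text{for all }x\in K.$$

There are countably many choices of $(B,M_0,\dots,M_j,N)$. Fix one of them and apply Proposition 4.1 with $c=1/N$, followed by Lemma 2.1(b). The corresponding points form a set of packing dimension at most $D_j(\gamma)\le D(\gamma)$ for every $\gamma<2/m$. Letting $\gamma\uparrow2/m$ completes the proof. □

**Remark 4.1** For $p=2$ the second bound holds for all of $S_m$. Indeed, a point of $S_m\setminus S_m^+$ minimizes $f_1$ or $f_2$ on $\Omega$. If two points of $S_m$ minimized the same objective, the segment between them would contradict strictness at one endpoint. So $S_m\setminus S_m^+$ has at most two points.

## 5 Sharpness of the bounds

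We first need Hölder maps with large graphs. The following lemma is a variant of the classical random series construction (see [21, 22]). The logarithmic factor is used in Lemma 5.3.

**Lemma 5.1** *Let $j\ge1$, $d\ge0$ and $0<\gamma\le1$. There is a bounded map $\omega:\mathbb R^j\to\mathbb R^d$ such that*
$$\|\omega(s)-\omega(t)\|\le Cr^\gamma(1+|\log r|)^{-3}\quad\text{for }0<r=\|s-t\|_\infty\le1, \tag{5.1}$$
*and whose graph over every Borel set of positive measure has Hausdorff dimension at least $\min\{j/\gamma,\ j+d(1-\gamma)\}$.*

*Proof* If $d=0$ or $\gamma=1$, take $\omega=0$. Otherwise let $\chi(t)=\max\{0,1-\|t\|_\infty\}$ and
$$\omega(t)=\sum_{l\ge1}l^{-3}2^{-\gamma l}\sum_{z\in\mathbb Z^j}\chi(2^lt-z)R_{l,z},$$
where the $R_{l,z}$ are independent and uniformly distributed on $[-1,1]^d$. The inner sum is bounded by $C$ and is $C2^l$-Lipschitz. Splitting the series where $2^{-l}$ is comparable to $r$ gives (5.1).

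Given $s$ and $t$, choose $l$ with $2\le2^lr<4$, and $z$ with $\|2^lt-z\|_\infty\le1/2$. Then $\chi(2^lt-z)\ge1/2$ and $\chi(2^ls-z)=0$. Fix $\gamma'\in(\gamma,1)$. Conditioning on all variables except $R_{l,z}$ shows that $\omega(t)-\omega(s)$ has a density bounded by $Cr^{-\gamma'd}$. Hence
$$\mathbb E\big(r+\|\omega(t)-\omega(s)\|\big)^{-a}\le
\begin{cases}Cr^{-\gamma'a},&0<a<d,\\ Cr^{d(1-\gamma')-a},&a>d.\end{cases}$$

Integrate over $s,t$ in a unit cube. If $j/\gamma'\le d$, the result is finite for $0<a<j/\gamma'$. Otherwise it is finite on the nonempty range $d<a<j+d(1-\gamma')$. For these $a$, Lebesgue measure on the cube, lifted to the graph, almost surely has finite energy. So do all its restrictions. Using countably many cubes and values of $a$ and $\gamma'$, with $\gamma'\downarrow\gamma$, completes the proof. □

Our objectives will be suprema of prescribed supporting functions, as in convex extension problems of Whitney type (see [23]). Let $\theta$ be the inverse of $u\mapsto u+|u|/2$. Thus $\theta(v)=2v/3$ for $v\ge0$ and $\theta(v)=2v$ for $v\le0$.

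**Lemma 5.2** *Let $c>0$, and let $(a,\nu,z)$ range over a nonempty bounded subset of $\mathbb R\times\mathbb R^n\times\mathbb R^n$. Put $h_{\nu,z}(x)=\langle\nu,x-z\rangle+c\|x-z\|^m$.*

(a) *The function $\sup(a+h_{\nu,z})$ is convex and strongly convex of order $m$ on $\mathbb R^n$.*

(b) *The function $\varphi=\sup(a+\theta\circ h_{\nu,z})$ is locally Lipschitz and strongly quasiconvex of order $m$ on $\mathbb R^n$.*

*Proof* The function $\|\cdot\|^m$ is uniformly convex of degree $m$ (see [24]). So there is $\kappa>0$ such that every $h=h_{\nu,z}$ satisfies, for $0\le\lambda\le1$,
$$h(\lambda x+(1-\lambda)x')\le\lambda h(x)+(1-\lambda)h(x')-\kappa\lambda(1-\lambda)\|x-x'\|^m .$$
This inequality passes to the supremum. Combining it with the subgradient inequality at $x'$, dividing by $\lambda$ and letting $\lambda\downarrow0$ gives (a).

In (b), the functions under the supremum are equi-Lipschitz on bounded sets. Since $\theta$ has slope at least $2/3$, we get, with $\kappa'=2\kappa/3$,
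$$\varphi(\lambda x+(1-\lambda)x')\le\max\{\varphi(x),\varphi(x')\}-\kappa'\lambda(1-\lambda)\|x-x'\|^m . \tag{5.2}$$

Let $\varphi(x)\le\varphi(\bar x)$ with $x\ne\bar x$, and put $x_1=(x+\bar x)/2$. By (5.2), $\varphi(x_1)<\varphi(x')$ for all $x'$ near $\bar x$. Applying (5.2) to $x_1$ and $x'$, and using the Lipschitz property, we obtain
$$\frac{\varphi(x'+\lambda(x_1-\bar x))-\varphi(x')}{\lambda}\le-\kappa'(1-\lambda)\|x_1-x'\|^m+C\|x'-\bar x\| .$$
Hence $\varphi^0(\bar x,x_1-\bar x)\le-\kappa'\|x_1-\bar x\|^m$. It follows that $\langle\xi,x-\bar x\rangle\le-2^{1-m}\kappa'\|x-\bar x\|^m$ for all $\xi\in\partial\varphi(\bar x)$. □

For $m=2$, inequality (5.2) is Polyak's definition of strong quasiconvexity. Below we write $x=(s,y)\in\mathbb R^k\times\mathbb R^{n-k}$.

**Theorem 5.1** (Sharpness I) *Let $\Delta\subset\mathbb R^k$ be a $k$-simplex, and let $\omega:\Delta\to\mathbb R^{n-k}$ be Hölder continuous with exponent $2/m$. There are convex functions $f_1,\dots,f_p$, strongly convex of order $m$ on $\mathbb R^n$, whose weakly efficient set on $\Omega=\mathbb R^n$ is the graph of $\omega$. Every point of the graph is a strict minimizer of order $m$. For a suitable $\omega$,*
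$$\dim_HS_m=\dim_HS_m^c=\dim_HS_m^+=D(2/m).$$

*Proof* Put $z(t)=(t,\omega(t))$. Choose $c>0$ with $c\|z(s)-z(t)\|^m\le\|s-t\|^2$ on $\Delta$. Let $a_1,\dots,a_p$ be the vertices of $\Delta$, and define
$$\varphi(x)=\max_{t\in\Delta}\big\{2\langle t,s\rangle-\|t\|^2+c\|x-z(t)\|^m\big\},\qquad f_i(x)=\varphi(x)-2\langle a_i,s\rangle .$$
Lemma 5.2(a) applies to each $f_i$. The choice of $c$ gives $\varphi(z(s))=\|s\|^2$ for $s\in\Delta$.

For a convex combination $t=\sum_i\alpha_ia_i$ we therefore have
$$\langle\alpha,f(x)\rangle\ge-\|t\|^2+c\|x-z(t)\|^m=\langle\alpha,f(z(t))\rangle+c\|x-z(t)\|^m .$$
So $z(t)$ is a strict minimizer of order $m$, and it is the only minimizer of this weighted sum. Every weakly efficient or stationary point of a convex problem minimizes a weighted sum. Hence the weakly efficient set, $S_m$ and $S_m^c$ all equal the graph.

The part of the graph over the interior of $\Delta$ lies in $S_m^+$. The last assertion follows from Lemma 5.1 and Theorem 3.1. □

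**Remark 5.1** The value $D(2/m)$ is also attained by objectives with Lipschitz gradients. Replace $\varphi$ by its Moreau envelope $\tilde\varphi(x)=\min_{x'}\{\varphi(x')+\frac12\|x-x'\|^2\}$. Then $\nabla\tilde\varphi(x'+\xi)=\xi$ exactly when $\xi\in\partial\varphi(x')$, so the weakly efficient set becomes $\{(3t,\omega(t)):t\in\Delta\}$. The same relation gives
$$\langle\nabla\tilde\varphi(x)-\nabla\tilde\varphi(\bar x),x-\bar x\rangle\ge c'\|x-\bar x\|^m\quad\text{for }\|x-\bar x\|\le1,$$
with $c'>0$. Thus the new objectives are strongly convex of order $m$ at every point.

For two strongly quasiconvex objectives the construction is equally short.

**Example 5.1** Let $\omega:[0,1]\to\mathbb R^{n-1}$ be Hölder continuous with exponent $1/m$, and put $z(t)=(t,\omega(t))$. Choose $c>0$ with $c\|z(s)-z(t)\|^m\le|s-t|/2$, and define
$$f_\pm(x)=\max_{0\le t\le1}\big\{\pm t+\theta\big(\pm(s-t)+c\|x-z(t)\|^m\big)\big\}.$$
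Lemma 5.2(b) applies, and $f_\pm(z(s))=\pm s$. Moreover,
$$f_\pm(x)\ge f_\pm(z(t))+\tfrac{2c}3\|x-z(t)\|^m\quad\text{whenever }\pm(s-t)\ge0 .$$
So every $z(t)$ is a strict minimizer of order $m$. Taking $t=s$ shows that there are no other weakly efficient points in $\Omega=[0,1]\times\mathbb R^{n-1}$. For $n=m=2$, Lemma 5.1 gives a Pareto arc of dimension $3/2$.

For $p\ge3$ there is a further obstacle: many Pareto points share a level set of one objective, and this level set must be curved. We shall make the $l$th block of variables depend only on the value of the $l$th objective. The next lemma supplies the curvature of the other objectives in that block.

**Lemma 5.3** *Let $d\ge0$ and $0<\eta\le1$. There are a compact set $E\subset[0,\eta]$, a continuous map $\omega:E\to\mathbb R^d$, a convex function $\Psi:\mathbb R^d\to\mathbb R$ differentiable on $\omega(E)$, and $b>0$ with the following properties.*

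(a) *The graph of $\omega$ has Hausdorff dimension at least $\min\{m,\ 1+d(1-1/m)\}$.*

(b) *For $r,r'\in E$, the quantity*
$$B(r,r')=\Psi(\omega(r'))-\Psi(\omega(r))-\langle\nabla\Psi(\omega(r)),\omega(r')-\omega(r)\rangle$$
*satisfies $b\|\omega(r')-\omega(r)\|^m\le B(r,r')\le\eta|r'-r|$.*

*Proof* The case $d=0$ is trivial. Otherwise take $\omega$ from Lemma 5.1 with $j=1$ and $\gamma=1/m$. It suffices to obtain the upper bound $C|r'-r|$ in (b), because $\Psi$ can be multiplied by a small constant. For $m=2$, take $E=[0,\eta]$ and $\Psi=\|\cdot\|^2$.

Let $m\ge3$. The compact set
$$W=\big\{v\in[0,1]:\operatorname{dist}(v,2^{-l}\mathbb Z)\ge2^{-l}/(10l^2)\text{ for all }l\ge1\big\}$$
has measure at least $1-\sum_l1/(5l^2)>0$. By Fubini's theorem, we can add a constant vector to $\omega$ so that $E=[0,\eta]\cap\omega^{-1}(W^d)$ has positive measure. This gives (a).

Define $\Psi(y)=\psi(y_1)+\dots+\psi(y_d)$, where
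$$\psi(v)=\sum_{i\ge1}i^22^{-i(m-1)}\sum_{q\in2^{-i}\mathbb Z\cap(0,1)}\max\{v-q,0\}.$$
Since $m\ge3$, the function $\psi$ is Lipschitz and convex, and it is differentiable on $W$. For distinct $v,v'\in W$,
$$\beta:=\psi(v')-\psi(v)-\psi'(v)(v'-v)=\sum_{i\ge1}i^22^{-i(m-1)}\sum_q|v'-q|,$$
where $q$ now runs over the points of $2^{-i}\mathbb Z$ between $v$ and $v'$.

Let $l$ be the first index for which such a point $q$ exists. Then
$$2^{-l}/(10l^2)\le|v'-q|\le|v'-v|\le2^{1-l}. \tag{5.3}$$
For each $i\ge l$ there are at most $2^{i-l+1}$ such points. Hence
$$2^{-lm}/10\le\beta\le Cl^22^{-lm}.$$
In particular, $\beta\ge2^{-m}|v'-v|^m/10$.

Now let $v,v'$ be corresponding coordinates of $\omega(r)$ and $\omega(r')$, and put $\tau=|r'-r|$. If $\tau\ge l^22^{-lm}$, then $\beta\le C\tau$. Otherwise $\tau\le2^{-l}$, so (5.1) and (5.3) give $2^{-l}l^{-2}\le C\tau^{1/m}l^{-3}$. Then $l^m2^{-lm}\le C\tau$, and again $\beta\le C\tau$. Summing over the coordinates proves (b). □

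**Theorem 5.2** (Sharpness II) *There are locally Lipschitz functions $f_1,\dots,f_p$, strongly quasiconvex of order $m$ on $\mathbb R^n$, whose strict minimizers of order $m$ on $\Omega=\mathbb R^n$ form a set of Hausdorff dimension $D(1/m)$.*

*Proof* *Step 1. A smooth model.* For $t\in\mathbb R^k$ put
$$\phi_i(t)=t_i+\|t\|^2\quad(i\le k),\qquad\phi_p(t)=-\sum_{l=1}^kt_l+\|t\|^2 .$$
For $i\le p$ and $l\le k$ put
$$e_{il}(t)=\sum_{j=1}^k\partial_j\phi_i(t)-p\,\partial_l\phi_i(t).$$
Then $e_{il}(0)=1$ for $l\ne i$, and $e_{ii}(0)=1-p$. The origin is an interior point of the convex hull of the $\nabla\phi_i(0)$. The map $(\phi_1,\dots,\phi_k)$ has a smooth local inverse $r\mapsto t(r)$ with $t(0)=0$.

Choose $0<\eta\le1/(2p)$ so small that, for every $r\in[0,\eta]^k$, the point $t=t(r)$ is defined and satisfies
$$e_{il}(t)\ge\tfrac12\ \ (l\ne i),\qquad e_{ii}(t)\ge\tfrac12-p,\qquad0\in\operatorname{co}\{\nabla\phi_1(t),\dots,\nabla\phi_p(t)\}. \tag{5.4}$$

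*Step 2. The prescribed points.* Write $n-k=d_1+\dots+d_k$ with nonnegative integers that differ by at most one. Split $y=(y_1,\dots,y_k)$ with $y_l\in\mathbb R^{d_l}$. Let $E_l,\omega_l,\Psi_l,B_l$ be given by Lemma 5.3 for $d_l$ and $\eta$. Define the locally Lipschitz map $G:\mathbb R^n\to\mathbb R^k$ by
$$G_j(s,y)=s_j+\sum_{l=1}^k\Psi_l(y_l)-p\,\Psi_j(y_j).$$

For $r\in E=E_1\times\dots\times E_k$, let $z(r)$ be the unique point with $y_l=\omega_l(r_l)$ for all $l$ and $G(z(r))=t(r)$. The map $G$ is differentiable at this point. Put $\nu_i(r)=\nabla(\phi_i\circ G)(z(r))$. The points $z(r)$ and the vectors $\nu_i(r)$ are bounded.

Take $r,r'\in E$. Write $t,t',z,z'$ for the corresponding points, and put
$$B_l=B_l(r_l,r_l'),\qquad B_p=0,\qquad\delta_i=\phi_i(t')-\phi_i(t).$$
By the definition of $G$,
$$\langle\nabla G_j(z),z'-z\rangle=t_j'-t_j-\sum_lB_l+pB_j .$$
Also $\langle\nabla\phi_i(t),t'-t\rangle=\delta_i-\|t'-t\|^2$. The chain rule and (5.4) now give
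$$\begin{aligned}\langle\nu_i(r),z'-z\rangle&=\delta_i-\|t'-t\|^2-\sum_{l=1}^ke_{il}(t)B_l\\&\le\delta_i+pB_i-\|t'-t\|^2-\frac12\sum_lB_l .\end{aligned}$$

For $i\le k$ we have $\delta_i=r_i'-r_i$. Hence $pB_i\le|\delta_i|/2$ for every $i\le p$. Since the $\Psi_l$ are locally Lipschitz, the lower bound in Lemma 5.3(b) gives
$$\|z'-z\|^m\le C\Big(\|t'-t\|^2+\sum_lB_l\Big).$$
So there is $c>0$, independent of $r$ and $r'$, such that
$$\langle\nu_i(r),z'-z\rangle+c\|z'-z\|^m\le\delta_i+\tfrac12|\delta_i|=\theta^{-1}(\delta_i). \tag{5.5}$$

*Step 3. The objectives.* Define
$$f_i(x)=\sup_{r\in E}\Big\{\phi_i(t(r))+\theta\big(\langle\nu_i(r),x-z(r)\rangle+c\|x-z(r)\|^m\big)\Big\}.$$
Lemma 5.2(b) applies, and (5.5) shows that $f_i(z(r))=\phi_i(t(r))$.

By (5.4), zero is a convex combination of the vectors $\nu_i(r)$. For each $x$ there is therefore an index $i$ with $\langle\nu_i(r),x-z(r)\rangle\ge0$. For this index,
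$$f_i(x)\ge f_i(z(r))+\tfrac{2c}3\|x-z(r)\|^m .$$
Thus every $z(r)$ is a strict minimizer of order $m$.

*Step 4. The dimension.* The locally Lipschitz map $x\mapsto(\phi_l(G(x)),y_l)_{l=1}^k$ sends $z(E)$ onto the product of the graphs of the $\omega_l$. Hence
$$\dim_Hz(E)\ge\sum_{l=1}^k\min\{m,\ 1+d_l(1-1/m)\}.$$
Since $m$ is an integer, either all $d_l\ge m$ or all $d_l\le m$. The sum is $km$ in the first case and $n-(n-k)/m$ in the second. In both cases it is at least $D(1/m)$. The reverse inequality follows from Remark 2.1 and Theorem 3.1. □

## 6 Conclusions

For $m\ge2$, $2\le p\le n$ and a convex feasible set, the strict minimizers of order $m$ have maximal dimension $D(2/m)$ under strong convexity of order $m$. Under strong quasiconvexity of order $m$ the maximum is $D(1/m)$. The upper bounds allow arbitrarily many constraints, and unconstrained problems attain them.

The bound $D(2/m)$ remains valid for the properly efficient strict minimizers of every convex problem. For the improper ones it follows from our results when $p=2$, when $m=2$, or when $n\ge(p-1)(1+m/2)$. In the remaining cases we have proved only the bound $\min\{n,(p-1)m/2\}$ for these points, and we do not know whether their dimension can exceed $D(2/m)$.
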